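# A Short Proof of the Limit Theorem for Instrumental Variable Breakdown Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper I give a short proof of the main theorems of Picchetti (2026). They state that the plug-in breakdown frontiers for the Intention-to-Treat effect (ITT) and the Local Average Treatment Effect (LATE) converge in distribution at rate $\sqrt N$ under joint relaxations of independence and monotonicity. Once the covariate weights are moved inside the maxima and minima, both frontiers are fixed piecewise affine functions of one asymptotically normal vector. Such functions are exactly homogeneous around every point, so the factor $\sqrt N$ passes through them with no remainder. The proof uses only the central limit theorem, the ordinary delta method and the continuous mapping theorem. The same identity gives the consistency of the numerical derivative bootstrap.

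## 1 Introduction

A binary instrument identifies the average treatment effect for compliers if, among other conditions, it is as good as randomly assigned and nobody defies it (Imbens and Angrist, 1994). Both conditions are often in doubt. Picchetti (2026) relaxes them together and summarizes the result in a breakdown frontier. For each level of dependence between the instrument and the potential quantities, the frontier reports a share of defiers that a given conclusion can withstand. Theorems 1 and 2 of that paper show that the sample analogues of the ITT and LATE frontiers have limiting distributions at rate $\sqrt N$.

The obstacle in these theorems is that the frontiers contain nested maxima and minima, any of which may be tied at the true distribution. The existing proof carries a limit law through the formula one layer at a time. It computes six derivatives and a fourteen-case directional derivative for the joint bounds, and then four three-case limit laws for the marginal bounds. It next expands the average over covariates, and finally treats the truncation to $[0,1]$. Each nonsmooth layer calls on the delta method for Hadamard directionally differentiable maps. One can shorten this by quoting a chain rule for such maps and applying that delta method once, but the nonsmooth part of the argument then lies in the two quoted theorems.

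In this paper I show that neither theorem is needed. Only one operation in the formula multiplies a nonsmooth quantity by an estimated one, namely the weighting by covariate frequencies. These weights are positive, so they can be moved inside the maxima and minima. The frontier then becomes a smooth map followed by a known piecewise affine map. The ordinary delta method handles the first, and the second requires no approximation at all. One argument covers both frontiers and every pattern of ties, and no derivative has to be computed.

**Related Literature:** Three lines of work are relevant. The first supplies the model. Breakdown points in identification analysis go back to Horowitz and Manski (1995), and breakdown frontiers to Masten and Poirier (2020). The notion of $c$-dependence and the bounds it implies for a binary variable are from Masten and Poirier (2018), and the accounting for defiers follows de Chaisemartin (2017). The frontiers studied here, their estimators and the statement of the limit theorem are due to Picchetti (2026), building on Picchetti (2025). Diegert, Masten and Poirier (2026) and Duarte (2026) study other relaxations of instrument validity.

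The second is the delta method for directionally differentiable maps (Shapiro, 1991; Dümbgen, 1993; Fang and Santos, 2019; Hong and Li, 2018). It is the route taken by Masten and Poirier (2020), by Picchetti (2025, 2026) and, for related bounds, by Liu (2026).

The third concerns piecewise affine maps. Their local homogeneity is a standard fact (Scholtes, 2012), and proving it by recursion along a formula is in the spirit of Griewank (2013). Klatt, Munk and Zemel (2022) combine piecewise linearity with the continuous mapping theorem to obtain limit laws for linear programs. My contribution is the factorization that reduces the theorems of Picchetti (2026) to this elementary fact.

**Outline of the paper:** Section 2 sets up the model and Section 3 defines the frontiers. Section 4 states the limit theorem and its bootstrap counterpart, and Section 5 concludes. The proofs are in Appendix A, and the single auxiliary lemma is in Appendix B.

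## 2 General Framework

### Setup

The researcher observes a binary instrument $Z$, a binary treatment $D$, a binary outcome $Y$ and covariates $X$. Potential treatments $D(z)$ and potential outcomes $Y(d)$ are binary, with $D=D(Z)$ and $Y=Y(D)$. The exclusion restriction is thus built into the notation. For a cell $s=(y,d)\in\{0,1\}^2$, write

$$
p_{s|z,x}=\mathbb P((Y,D)=s\mid Z=z,X=x),\qquad p_{z|x}=\mathbb P(Z=z\mid X=x),\qquad q_x=\mathbb P(X=x).
$$

Fix a finite grid $\mathcal C\subset[0,1]$ of sensitivity parameters and a finite grid $\mathcal M\subset[-1,1]$ of thresholds.

**Assumption 1:** $X$ takes values in a finite set $\mathcal S(X)$, and $q_x>0$ for each $x\in\mathcal S(X)$.

**Assumption 2:** $c<p_{z|x}$ for every $c\in\mathcal C$, $z\in\{0,1\}$ and $x\in\mathcal S(X)$.

**Definition ($c$-dependence):** Let $R_z=(Y(D(z)),D(z))$. The instrument is $c$-dependent if

$$
|\mathbb P(Z=z\mid R_z=s,X=x)-p_{z|x}|\le c
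$$

for both values of $z$ and all $(s,x)$ in the support of $(R_z,X)$.

### Target Parameters

Let $\pi_{co}=\mathbb P(D(1)>D(0))$ and $\pi_{def}=\mathbb P(D(1)<D(0))$ be the shares of compliers and defiers. When $\pi_{co}>0$, set

$$
LATE=\mathbb E[Y(1)-Y(0)\mid D(1)>D(0)],\qquad ITT=\pi_{co}\,LATE.
$$

This is the ITT that is bounded in the proof of Proposition 4 of Picchetti (2026). It equals the average effect of assignment when there are no defiers.

## 3 Partial Identification and Breakdown Frontiers

Fix $(c,z,x)$ and abbreviate $p=p_{z|x}$ and $a_s=p_{s|z,x}\,p_{z|x}$. The bounds on $\mathbb P(R_z=s\mid X=x)$ are

$$
l_s=\max\left\{\frac{a_s}{p+c},\ \frac{a_s-c}{p-c},\ a_s\right\},\qquad
u_s=\min\left\{\frac{a_s}{p-c},\ \frac{a_s+c}{p+c},\ a_s+1-p\right\}. \tag{1}
$$

For $W\in\{Y,D\}$, let $s$ and $s'$ be the two cells in which $W$ equals one. The bounds on the corresponding marginal probability are

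$$
L_{W,z|x}=\max\{l_s+l_{s'},\ a_s+a_{s'}\},\qquad
U_{W,z|x}=\min\{u_s+u_{s'},\ a_s+a_{s'}+1-p\}. \tag{2}
$$

Averaging over covariates gives a lower bound for the reduced form and an upper bound for the first stage:

$$
A(c)=\sum_x q_x\,(L_{Y,1|x}-U_{Y,0|x}),\qquad B(c)=\sum_x q_x\,(U_{D,1|x}-L_{D,0|x}). \tag{3}
$$

With $[t]_0^1=\min\{\max\{t,0\},1\}$, the frontiers of Picchetti (2026, Section 4.2) are

$$
BF_{ITT}(c,\mu)=\big[A(c)-\mu\big]_0^1,\qquad
BF_{LATE}(c,\mu)=\left[\frac{A(c)-\mu B(c)}{1+\mu}\right]_0^1. \tag{4}
$$

The second expression is undefined at $\mu=-1$. Since $LATE\ge-1$ always holds, I set $BF_{LATE}(c,-1)=1$, both in the population and in the sample.

The next proposition recalls what these formulas mean. It is not used in the proof of the limit theorem, and I make no claim about the sharpness of the bounds.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\pi_{co}>0$, and the instrument is $c$-dependent for some $c\in\mathcal C$. If $\pi_{def}\le A(c)-\mu$, then $ITT\ge\mu$. If $\mu\ge0$ and $\pi_{def}\le (A(c)-\mu B(c))/(1+\mu)$, then $LATE\ge\mu$.*

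## 4 Estimation and Inference

**Assumption 3:** The data $(Y_i,D_i,Z_i,X_i)$, $i=1,\dots,N$, are independent copies of $(Y,D,Z,X)$.

Let $\theta_0$ collect all the probabilities $p_{s|z,x}$, $p_{z|x}$ and $q_x$, and let $\widehat\theta$ collect the corresponding sample proportions. Formulas (1)–(4) make sense on the open set

$$
\Theta=\{\theta:\ q_x>0\text{ and }p_{z|x}>\max\mathcal C\text{ for all }z,x\},
$$

which contains $\theta_0$. For $\theta\in\Theta$, let $\phi(\theta)$ be the vector of values of both frontiers on $\mathcal C\times\mathcal M$. The target and its plug-in estimator are

$$
BF=\phi(\theta_0),\qquad \widehat{BF}=\phi(\widehat\theta).
$$

If $\widehat\theta$ is undefined or lies outside $\Theta$, the estimator may be given any value. The probability of this event tends to zero.

This is the estimator of Picchetti (2026), since averaging over $X_1,\dots,X_N$ is the same as weighting by $\widehat q_x$. (Section 5.1 there prints the estimate of $l_s$ with a minimum. The population bound and Lemma 2 there use the maximum, as in (1).)

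### 4.1 Breakdown Frontiers for the ITT and the LATE

Call a map $\Psi$ *positively homogeneous* if $\Psi(th)=t\Psi(h)$ for all $h$ and all $t\ge0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are a mean-zero Gaussian vector $G$ and a continuous, positively homogeneous map $\Psi$ such that*

$$
\sqrt N\,\big(\widehat{BF}-BF\big)\xrightarrow{d}\Psi(G).
$$

*In particular, $\sqrt N(\widehat{BF}_{ITT}-BF_{ITT})$ and $\sqrt N(\widehat{BF}_{LATE}-BF_{LATE})$ converge jointly in distribution to tight random elements of $\ell^\infty(\mathcal C\times\mathcal M)$.*

Assumptions 1, 2 and 3 are Assumptions 6, 7 and 5 of Picchetti (2026), whose other assumptions are not needed. Theorem 1 therefore contains both Theorem 1 and Theorem 2 of that paper. It allows ties in any maximum or minimum, cells $s$ of probability zero, $c=0$ and negative thresholds.

The proof also describes the limit. The vector $G$ is the limit of the scaled estimation errors of the six entries in (1), each weighted by $q_x$. To obtain $\Psi$, write the frontiers in terms of these weighted entries, keep in each maximum and minimum only the arguments that bind at $\theta_0$, and replace additive constants by zero. If there are no ties, $\Psi$ is linear and the limit is Gaussian.

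### 4.2 Bootstrap Inference

Let $\widehat\theta^*$ be the value of $\widehat\theta$ in a nonparametric bootstrap sample, and put $H_N^*=\sqrt N(\widehat\theta^*-\widehat\theta)$. Following Hong and Li (2018), Picchetti (2026) bases inference on

$$
T_N^*=\frac{\phi(\widehat\theta+\varepsilon_NH_N^*)-\phi(\widehat\theta)}{\varepsilon_N},
$$

which may again be given any value where it is undefined. Its consistency follows from the identity that proves Theorem 1.

**Proposition 2.** *Suppose Assumptions 1–3 hold, $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. Then the law of $T_N^*$ given the data converges weakly, in probability, to the law of $\Psi(G)$.*

## 5 Conclusion

With finitely many covariate values, the ITT and LATE breakdown frontiers are known piecewise affine functions of a smooth parameter. The limiting distribution of their estimators and the consistency of the numerical derivative bootstrap both follow from this representation and classical finite-dimensional asymptotics.

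## Appendix A

### Proof of Proposition 1

Let $t=\mathbb P(R_z=s\mid X=x)$, and note that $a_s=\mathbb P(R_z=s,Z=z\mid X=x)$. Applying $c$-dependence to the cell $s$, and then summing it over the other three cells, gives

$$
(p-c)t\le a_s\le(p+c)t,\qquad (p-c)(1-t)\le p-a_s\le(p+c)(1-t).
$$

For any event $E$ we also have $0\le\mathbb P(E\mid X=x)-\mathbb P(E,Z=z\mid X=x)\le1-p$. These inequalities give $l_s\le t\le u_s$. Adding two cells, and using the last inequality for their union, gives the bounds (2). Hence

$$
\mathbb E[Y(D(1))-Y(D(0))]\ge A(c),\qquad \pi_{co}-\pi_{def}=\mathbb E[D(1)-D(0)]\le B(c).
$$

In the first expectation, compliers contribute $ITT$, defiers contribute at most $\pi_{def}$, and everyone else contributes zero. Thus $ITT\ge A(c)-\pi_{def}$, which proves the first claim. The second follows because, for $\mu\ge0$,

$$
\pi_{co}(LATE-\mu)=ITT-\mu\pi_{co}\ge A(c)-\mu B(c)-(1+\mu)\pi_{def}.\qquad\blacksquare
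$$

### Proof of Theorem 1

Call a function on $\mathbb R^m$ *piecewise affine* if it is built from affine functions by finitely many linear combinations, maxima and minima.

**Step 1: Move the weights inside.** For each $(c,z,x,s)$, multiply the six entries of (1) by $q_x$:

$$
(v^1_s,\dots,v^6_s)=q_x\left(\frac{a_s}{p+c},\ \frac{a_s-c}{p-c},\ a_s,\ \frac{a_s}{p-c},\ \frac{a_s+c}{p+c},\ a_s+1-p\right).
$$

Stack these finitely many numbers into a vector $v=g(\theta)$. On $\Theta$ we have $q_x>0$, so multiplication by $q_x$ commutes with maxima and minima:

$$
\begin{aligned}
q_xl_s&=\max\{v^1_s,v^2_s,v^3_s\}, &\qquad q_xL_{W,z|x}&=\max\{q_xl_s+q_xl_{s'},\ v^3_s+v^3_{s'}\},\\
q_xu_s&=\min\{v^4_s,v^5_s,v^6_s\}, &\qquad q_xU_{W,z|x}&=\min\{q_xu_s+q_xu_{s'},\ v^3_s+v^6_{s'}\}.
\end{aligned}
$$

These are piecewise affine functions of $v$. So are their sums and differences (3), and so are the frontiers (4), because each $\mu$ is a constant. Therefore $\phi=\Phi\circ g$ on $\Theta$, where $\Phi$ is a fixed map with piecewise affine coordinates.

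**Step 2: The inner vector is asymptotically normal.** Put $v_0=g(\theta_0)$ and $\widehat v=g(\widehat\theta)$. Both $\widehat\theta$ and $\widehat v$ are rational functions of the sample frequencies of the finitely many values of $(Y,D,Z,X)$. The population values of the denominators are $q_x$, $q_xp_{z|x}$ and $p_{z|x}\pm c$, all positive by Assumptions 1 and 2. The multivariate central limit theorem and the ordinary delta method therefore give $\mathbb P(\widehat\theta\in\Theta)\to1$ and

$$
\sqrt N(\widehat v-v_0)\xrightarrow{d}G,
$$

where $G$ is mean-zero Gaussian, possibly with singular covariance.

**Step 3: Pass $\sqrt N$ through $\Phi$.** Lemma 1 in Appendix B, applied to each of the finitely many coordinates of $\Phi$, gives a continuous, positively homogeneous $\Psi$ with

$$
\Phi(v_0+h)-\Phi(v_0)=\Psi(h)\quad\text{for all }h\text{ in a neighborhood of }0. \tag{5}
$$

Since $\widehat v\to v_0$ in probability, with probability tending to one we have the exact equality

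$$
\sqrt N\big(\widehat{BF}-BF\big)=\sqrt N\,\Psi(\widehat v-v_0)=\Psi\big(\sqrt N(\widehat v-v_0)\big).
$$

The right side converges in distribution to $\Psi(G)$ by the continuous mapping theorem, and hence so does the left side. The limit is tight because $\ell^\infty(\mathcal C\times\mathcal M)$ is finite-dimensional. $\blacksquare$

### Proof of Proposition 2

As in Step 2, $\sqrt N(\widehat\theta-\theta_0)$ converges to a Gaussian vector $H$. We may take $G=JH$, where $J$ is the Jacobian of $g$ at $\theta_0$.

I use the following classical result (van der Vaart, 1998, Theorems 23.4 and 23.5). Suppose a statistic is a function of the mean of i.i.d. vectors with finite variance, and the function is continuously differentiable near the population mean. Then the bootstrap law of its centered and $\sqrt N$-scaled version converges weakly, almost surely, to the same Gaussian limit as its sampling law. Thus the conditional law of $H_N^*$ converges to that of $H$. In particular, $H_N^*=O_p(1)$ under the joint law of the data and the resample.

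Let $\widetilde v=g(\widehat\theta+\varepsilon_NH_N^*)$. Since $\varepsilon_N\to0$ and $\widehat\theta-\theta_0=o_p(\varepsilon_N)$, differentiability of $g$ gives

$$
\frac{\widetilde v-v_0}{\varepsilon_N}=JH_N^*+o_p(1),\qquad \frac{\widehat v-v_0}{\varepsilon_N}=o_p(1).
$$

With probability tending to one, both arguments of $\phi$ in $T_N^*$ lie in $\Theta$, and (5) applies to both $\widetilde v-v_0$ and $\widehat v-v_0$. On this event,

$$
T_N^*=\Psi\left(\frac{\widetilde v-v_0}{\varepsilon_N}\right)-\Psi\left(\frac{\widehat v-v_0}{\varepsilon_N}\right).
$$

The map $\Psi$ is uniformly continuous on bounded sets and $\Psi(0)=0$, so $T_N^*=\Psi(JH_N^*)+o_p(1)$. By Markov's inequality, the conditional probability that this remainder exceeds any fixed positive number in norm tends to zero in probability. The continuous mapping theorem and Slutsky's lemma, applied conditionally on the data, finish the proof. $\blacksquare$

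## Appendix B

**Lemma 1.** *Let $f:\mathbb R^m\to\mathbb R$ be piecewise affine and let $v_0\in\mathbb R^m$. There is a continuous, positively homogeneous $\psi:\mathbb R^m\to\mathbb R$ such that $f(v_0+h)=f(v_0)+\psi(h)$ for all $h$ in a neighborhood of $0$.*

**Proof:** Use induction on the construction of $f$. If $f$ is affine, take its linear part. If $f$ is a linear combination of $f_1$ and $f_2$, take the same combination of $\psi_1$ and $\psi_2$. Since $\min\{f_1,f_2\}=-\max\{-f_1,-f_2\}$, it remains to treat $f=\max\{f_1,f_2\}$, where we may assume $f_1(v_0)\ge f_2(v_0)$. If the inequality is strict, then $f=f_1$ near $v_0$ by continuity, and we take $\psi=\psi_1$. If it is an equality, then for small $h$

$$
f(v_0+h)=\max\{f(v_0)+\psi_1(h),\ f(v_0)+\psi_2(h)\},
$$

and we take $\psi=\max\{\psi_1,\psi_2\}$. Each of these choices is continuous and positively homogeneous. $\blacksquare$
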